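# The minimax rate of local node-robust boosting in the stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the symmetric $k$-stochastic block model with edge probabilities $p>q$, majority voting boosts a rough labeling to the minimax error $\exp(-(1\pm o(1))C/k)$, where $C=(\sqrt{pn}-\sqrt{qn})^2$. When an adversary corrupts an $\eta$ fraction of the nodes, the known rate-optimal boosting algorithms replace this local vote by a semidefinite program on the whole graph. We determine what can be achieved by algorithms that remain local.

Let $\eta^*=(p-q)/(kp)$ and $\eta=\kappa\eta^*$. For fixed $k$ and fixed $\kappa\in(0,1)$, the optimal error of local boosting is
$$\exp\Big(-(1\pm o(1))\,(1-\kappa)^2\,\frac{C}{2k}\Big)+\Theta(\eta).$$
For $\kappa\ge1$, no local algorithm improves on its input in the worst case. Thus locality costs at least half of the minimax exponent, and local boosting has the sharp breakdown point $\eta^*$.

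The upper bound uses a voting scheme in which voters have limited capacity. The lower bounds hold for $o(\log n)$ rounds of communication, even with $n^{o(1)}$ bits of arbitrary global advice.

## 1 Introduction

In the balanced stochastic block model $\mathsf{SBM}_n(d,\varepsilon,k)$, the vertex set $[n]$ is split uniformly at random into communities $\Omega_1,\dots,\Omega_k$ of equal size. Edges appear independently, with probability
$$p=\big(1+(1-\tfrac1k)\varepsilon\big)\tfrac dn\quad\text{inside a community},\qquad q=\big(1-\tfrac\varepsilon k\big)\tfrac dn\quad\text{between communities}.$$
The *error* of a labeling is the fraction of vertices it misclassifies, minimized over renamings of the labels.

**Minimax rate and boosting.** The smallest achievable error is $\exp(-(1\pm o(1))C/k)$ [ZZ16]. The usual way to reach it has two stages [MNS14, GMZZ17]. A global method produces a rough labeling, and then each vertex corrects its label by polling its neighbors. The exponent comes from the second stage, which is local.

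**Node robustness.** Suppose that an adversary sees the graph, chooses $\eta n$ vertices, and rewires their edges arbitrarily. Liu and Moitra [LM22] showed that error $\exp(-(1-o(1))C/k)+O_k(\eta)$ remains achievable in polynomial time. Ding, Hua, Lindberg, Steurer and Storozhenko [DHLSS25] extended this almost down to the Kesten–Stigum threshold by making majority voting robust within the Sum-of-Squares framework.

In both works, boosting relies on spectral constraints on the entire graph. Liu and Moitra observe that the plain vote fails once $\eta$ is of order $\varepsilon$, and argue informally that global information is needed. However, a vertex can do much more than count votes without leaving its neighborhood. It can inspect its voters, the other vertices they vote for, and so on.

> **Question 1.1.** Can majority voting be made node-robust without giving up locality? What is the minimax rate of local boosting?

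### 1.1 Results

A *local algorithm* exchanges messages along edges for a number of rounds that may depend on the model parameters and logarithmically on the maximum degree, but not on $n$. It may also learn one global count per round. Even the plain vote uses such counts, to correct for unequal class sizes.

Let $R_{\rm loc}(\eta,\delta)$ be the minimax error of local algorithms, as $n\to\infty$, given an $\eta$-corrupted graph and a labeling with error at most $\delta$. Put
$$\eta^*=\frac{p-q}{kp}\in\Big[\frac{\varepsilon}{2k},\frac\varepsilon k\Big].$$

**Theorem 1.2** (Informal; see Theorems 5.1–5.3). *Fix $k\ge2$ and $\kappa>0$, and let $\eta=\kappa\eta^*$.*

1. *If $\kappa<1$ and $\delta>0$ is a small enough constant, then as $C\to\infty$,*
$$R_{\rm loc}(\eta,\delta)=\exp\Big(-(1\pm o(1))(1-\kappa)^2\frac C{2k}\Big)+\Theta(\eta).$$
2. *If $\kappa\ge1$, then $R_{\rm loc}(\eta,\delta)=\delta$ for every $C$ and every $\delta<1/k$.*

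The exponential term dominates when the bias $\varepsilon$ is small, that is, when the degree is large compared with $C$. In particular it dominates when $\eta\le e^{-C/k}$, the regime in which [LM22, DHLSS25] attain the minimax rate. There, for any fixed $\kappa>0$, a local algorithm achieves at best the *square root* of that rate.

On the positive side, local boosting reaches exponentially small error, up to the unavoidable $O(\eta)$, at every corruption level below the threshold. Our algorithm takes $O(\log D)+\mathrm{poly}(1/\varepsilon)$ rounds on a graph of maximum degree $D$, and uses no spectral information.

**Open problems.** We treat $k$ and $\kappa$ as constants. We do not determine how the exponent returns to $C/k$ when $\kappa$ is exponentially small in $C$. We also leave open the optimal number of rounds.

### 1.2 Previous work

**Robust recovery.** The closest works are [LM22, DHLSS25]. More recently, Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] obtained nearly optimal accuracy for two communities under a sufficiently small constant fraction of corruptions. None of these results restricts the algorithm to be local. The attack in [LM22, Observation 4.1] is aimed at the plain vote. We are not aware of an earlier lower bound against all local algorithms in this model, or of a matching local algorithm.

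**Local inference.** Local algorithms with side information on uncorrupted graphs are studied in [KMS16, MX16]. Hopkins and Li [HL24] study belief propagation on a tree whose leaf labels are corrupted. Our adversary also changes the graph, and the lower bounds depend on this.

### 1.3 Organization

Section 2 explains the main ideas. Sections 3 and 4 fix notation and collect properties of the random graph. Section 5 states the formal results and the algorithm, which is analyzed in Sections 6 and 7. Section 8 proves the lower bounds.

## 2 Techniques

Let $\Delta=(p-q)n/k$ and $\Lambda=\varepsilon^2d/k$. For small $\varepsilon$ we have $\Lambda\approx4C/k$. The *score* of a vertex for a label is its number of neighbors with that label, centered and divided by $\Delta$. Without corruptions, the score is about $1$ for the true label and $0$ for the others, with noise of variance about $1/\Lambda$.

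### 2.1 Attacks that leave no local trace

Take a group $U$ of vertices, a $\pi$ fraction from $\Omega_1$ and the rest from $\Omega_2$. The adversary wants all members of $U$ to have the same scores. To stay hidden, a corrupted voter must have as many neighbors in $U$ as an honest voter. It remains free to choose *which* members of $U$ they are.

Suppose $\kappa_b\eta^*n$ vertices of $\Omega_b$ are corrupted. Together they can redistribute about $\kappa_b|U|$ units of score for label $b$. Equalizing the first score costs $\kappa_1=1-\pi$, and equalizing the second costs $\kappa_2=\pi$. The total is $1$ for every $\pi$, which explains the threshold.

Below the threshold, take $\pi$ small. The second score can then be erased almost for free, and it carried half of the exponent. The rest of the budget shrinks the gap in the first score from $1$ to $1-\kappa$. The adversary closes this gap by building $U$ from vertices whose own noise carries them halfway across it. These vertices have density about $\exp(-(1-\kappa)^2\Lambda/8)$.

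Many rounds of message passing can amplify a small discrepancy. The construction therefore makes the limiting neighborhoods of the two kinds of vertices *exactly* equal in law.

### 2.2 Voting with capacities

The algorithm enforces the constraint that the hidden adversary obeys. Each vertex keeps a list of possible labels, and $U$ is the set of undecided vertices. A vertex keeps a label only if it collects enough votes for it, and no voter may supply much more than $p|U|$ votes. Corrupted voters can then keep only a constant fraction of $U$ undecided, so $U$ shrinks geometrically.

There are two difficulties. First, corrupted members of $U$ can use up the capacity of honest voters. Since the signal is only an $\varepsilon$ fraction of a degree, even a slight loss of honest votes is fatal. We allocate votes by a packing program, in which displacing many honest vertices is never worthwhile.

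Second, the right thresholds depend on how the corruptions are divided among the labels. We try every division on a grid. A second use of capacities estimates the error of each resulting labeling within a constant factor, which lets us select a good one.

### 2.3 Relation to previous works

The principle that few vertices should not sway many votes comes from [LM22, DHLSS25]. Those works impose it on all sets at once, whereas a local algorithm can impose it only on sets that it has found. Our selection step plays a role similar to cluster verification in [DHLSS25].

Vote collection by capacitated flows appears in defenses against Sybil attacks [TMLS09], and local algorithms for packing and covering are classical [KMW16]. The lower bounds use the familiar fact that types with equal expected degrees are locally invisible [DKMZ11, KMS16]. Equalizing the edge counts of two small sets also underlies a lower bound for edge corruptions in [MMV16].

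## 3 Preliminaries

**Notation.** The parameters $d$, $\varepsilon\in(0,1]$ and $k$ are fixed while $n\to\infty$, and "w.h.p." refers to this limit. We use the identities
$$\Delta=\frac{\varepsilon d}k=\frac\Lambda\varepsilon,\qquad \eta^*=\frac{\Delta}{pn},\qquad \frac Ck=(1+O(\varepsilon))\frac\Lambda4 .$$
The uncorrupted adjacency matrix is $G^\circ$, and $W=G^\circ-\mathbb EG^\circ$, where the expectation is conditional on the communities. We write $\deg(v,X)$ and $\deg^\circ(v,X)$ for the numbers of neighbors of $v$ in $X$ in the observed and uncorrupted graphs.

**Adversary.** The adversary sees $G^\circ$ and the communities. It chooses a set $S$ with $|S|\le\eta n$, changes any pairs that meet $S$, and supplies a labeling $z$ with error at most $\delta$. The vertices of $H=[n]\setminus S$ are *honest*.

**Local algorithms.** Each vertex knows the parameters, its name and its label, and may use private randomness. In each round it sends arbitrary messages to its neighbors and may raise a flag. All vertices then learn how many flags were raised.

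An algorithm is *local* if it uses $O(\log(2+D))$ rounds on graphs of maximum degree $D$, with a constant that may depend on every parameter except $n$. We define $R_{\rm loc}$ as the infimum over local algorithms of $\limsup_n$ of the worst-case expected error.

For the lower bounds we also allow *advice*: a string given to all vertices, which may depend on everything, including the true communities.

**Fact 3.1** (Frank–Wolfe; [Jag13, Theorem 1]). *Let $F$ be concave and differentiable on a compact convex set. Suppose that for all $x,x'$ in the set and all $t\in[0,1]$,*
$$F(x+t(x'-x))\ge F(x)+t\langle\nabla F(x),x'-x\rangle-t^2\Gamma/2 .$$
*At step $i=0,1,\dots$, move a fraction $2/(i+2)$ of the way to a maximizer of $\langle\nabla F(x),\cdot\rangle$. After $T\ge1$ steps, the value of $F$ is within $2\Gamma/(T+2)$ of its maximum.*

## 4 Statistical properties of the SBM

For the algorithm and its analysis, fix $\kappa\in(0,1)$ and $0<\gamma\le(1-\kappa)/(10k)$, and assume $\eta\le\kappa\eta^*$. Set
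$$\alpha=\frac\gamma5,\qquad \rho=\frac{1-\kappa-(k+3)\gamma}2,\qquad s=\lceil\varepsilon^{3/2}n\rceil,\qquad \nu=3k\exp\Big(-\frac{(\rho-3\gamma)^2\Lambda}{2+4\varepsilon}\Big).$$
Implicit constants may depend on $k,\kappa,\gamma$. The lemmas of Sections 4–7 assume that $\varepsilon$ is small and $\Lambda$ is large in terms of these three constants.

**Lemma 4.1.** *W.h.p. the following hold.*

* **(a)** *For every $X\subseteq[n]$, fewer than $s$ vertices $v$ have $\deg^\circ(v,X)>(1+\alpha)\,p\max(|X|,s)$.*
* **(b)** *For every $t\in[\varepsilon n,n]$ and every $\xi\in\{0,\pm1\}^n$ with at most $t$ nonzero entries, only $O(t/\Lambda)$ vertices have $|(W\xi)_v|>\gamma\Delta$.*
* **(c)** *At most $\nu n$ vertices have $|(W\mathbf 1_{\Omega_b})_v|>(\rho-3\gamma)\Delta$ for some $b$.*

The proof is in Appendix A. The rest of the analysis of the algorithm is deterministic on this event, so it covers all adversaries at once.

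## 5 Algorithmic framework and results

### 5.1 Formal results

Write $E=(1-\kappa)^2C/(2k)$.

**Theorem 5.1** (Local boosting). *Fix $k\ge2$ and $\kappa,\zeta\in(0,1)$. There is a constant $K$ such that the following holds when $C\ge K$, $\eta\le\kappa\eta^*$ and $\delta\le(1-\kappa)/(10k^2)$. A deterministic algorithm with $O(\log D)+\mathrm{poly}(1/\varepsilon)$ rounds outputs, w.h.p., a labeling with error at most*
$$e^{-(1-\zeta)E}+K\eta^* .$$

**Theorem 5.2** (Matching lower bound). *Fix $k\ge2$ and $\kappa,\zeta,\delta\in(0,1)$. There is a constant $K$ such that the following holds when $C\ge K$ and $\eta=\kappa\eta^*$. Against a suitable adversary, every algorithm with $o(\log n)$ rounds and $n^{o(1)}$ bits of advice has, w.h.p., error at least*
$$\max\{e^{-(1+\zeta)E},\ \eta/K\}.$$

**Theorem 5.3** (Breakdown). *Let $d,\varepsilon,k$ be arbitrary, $\eta\ge\eta^*$ and $0<\delta<1/k$. Against a suitable adversary, every algorithm with $o(\log n)$ rounds and $n^{o(1)}$ bits of advice has, w.h.p., error at least $\delta-o(1)$.*

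These adversaries produce graphs of maximum degree $O(\log n)$ w.h.p. Hence both lower bounds apply to all local algorithms, and Theorem 1.2 follows.

### 5.2 Subroutines

We first remove vertices of large degree.

**Lemma 5.4** (Trimming). *In $O(\log D)$ rounds one can delete at most $6\varepsilon n$ vertices so that the graph induced on the remaining set $V$ has maximum degree at most $10d$.*

Deleted vertices receive arbitrary labels, and from now on we work inside $V$. Given a labeling $z$ of $V$, let $V_b=z^{-1}(b)$. For the analysis, define
$$\kappa_b=\frac{q\,|S\cap V_b|}{\Delta},\qquad h_b(v)=\frac{\deg(v,V_b\cap H)-q|V_b|}{\Delta}\quad(v\in V\cap H).$$
Thus $h_b(v)$ is the score that $v$ would have if the corrupted voters were silent. Note that $\sum_b\kappa_b\le\kappa$.

**Lemma 5.5** (Sieve). *Suppose $|V_b|\ge n/(2k)$. Given $P\subseteq V$ and $\theta\in[-1,1]$, one can compute in $O(\varepsilon^{-6})$ rounds a set $P'=\mathrm{Sieve}(b,P,\theta)\subseteq P$ with the following properties, where $u=\max(|P|,4\varepsilon n/\alpha^2)$.*

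* **Completeness.** *All but $O(s)$ of the honest $v\in P$ with $h_b(v)\ge\theta$ lie in $P'$.*
* **Soundness.** $\displaystyle\sum_{v\in P'\cap H}(\theta-\gamma-h_b(v))_+\le(\kappa_b+\gamma)\,u.$

### 5.3 The boosting pass

> **Algorithm 5.6** (One pass).
>
> **Input:** a labeling $z$ of $V$. Let $J=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$. Every call to Sieve uses the classes $V_b$ of $z$.
>
> 1. **Elimination.** For each guess $g\in(\gamma\mathbb Z\cap[0,1])^k$, give every vertex the list $[k]$ and repeat the following $J$ times.
>    * Let $U$ be the set of vertices with at least two labels on their list. Let $P_b\subseteq U$ consist of those whose list contains $b$.
>    * For each $b$, remove $b$ from the lists of the vertices in $P_b\setminus\mathrm{Sieve}(b,P_b,1-g_b-\rho)$.
>
>    Let $z^g(v)$ be any label left on the list of $v$, or an arbitrary label if the list is empty.
> 2. **Audit.** For each $g$ and $b$, start from $Q_b=\{v:z^g(v)\ne b\}$ and apply $Q_b\leftarrow\mathrm{Sieve}(b,Q_b,1-\kappa-\rho)$ a total of $J$ times. Let $A(g)=\sum_b|Q_b|$.
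>
> **Output:** the labeling $z^g$ with the smallest $A(g)$.

## 6 Robust vote counting

### 6.1 Trimming

*Proof of Lemma 5.4.* We use the doubling procedure familiar from distributed vertex cover. Give each edge $vw$ the weight $2^{-\lceil\log_2\max(\deg v,\deg w)\rceil}$. In each round, first mark every vertex of weighted degree at least $10d$. Then double the weight of every edge that has weight below $1$ and no marked endpoint.

The process stabilizes in $O(\log D)$ rounds, and weighted degrees never exceed $20d$. Delete the marked vertices. All remaining edges have weight $1$, so the remaining degrees are below $10d$.

By Lemma 4.1(a), fewer than $s$ vertices have degree above $5d$ in $G^\circ$. Every other marked honest vertex has weight at least $5d$ on edges to $S$. These edges have total weight at most $20d\eta n$. So at most $\eta n+s+4\eta n\le6\varepsilon n$ vertices are marked. ∎

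### 6.2 The packing program

We now prove Lemma 5.5. Define a demand, a capacity and a penalty weight by
$$\tau=q|V_b|+(\theta-\alpha)\Delta>0,\qquad L=(1+2\alpha)pu,\qquad \mu=\varepsilon^{-4}d^{-2}.$$
Each $v\in P$ chooses a number $y_v$ and draws $\varphi_{vw}$ votes from each neighbor $w\in V_b$, subject to
$$0\le y_v\le1,\qquad 0\le\varphi_{vw}\le y_v,\qquad \sum_w\varphi_{vw}=\tau y_v .$$
The *load* of a voter $w$ is $\ell_w=\sum_v\varphi_{vw}$. We maximize the concave function
$$F=\sum_{v\in P}y_v-\mu\sum_{w\in V_b}(\ell_w-L)_+^2$$
to within an additive $s$, and return $P'=\{v:y_v\ge1-\alpha\}$.

**Number of rounds.** The feasible set is a product over $v$, so a Frank–Wolfe step takes $O(1)$ rounds. Each voter announces the price $2\mu(\ell_w-L)_+$. Each $v$ moves toward buying its $\tau$ cheapest votes if they exist and cost less than $1$, and toward buying nothing otherwise.

Loads lie in $[0,10d]$, so Fact 3.1 applies with $\Gamma=2\mu n(10d)^2=200\varepsilon^{-4}n$. Hence $O(\varepsilon^{-6})$ steps suffice.

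**Soundness.** The zero solution is feasible, so the computed solution has $F\ge-s$, and its penalty is at most $2n$. By Cauchy–Schwarz,
$$\sum_{w\in S\cap V_b}\ell_w\le|S\cap V_b|\,L+\sqrt{\eta n\cdot2n/\mu}\le\Big((1+2\alpha)\frac pq\kappa_b+O(\sqrt\varepsilon)\Big)\Delta u .$$
An honest $v\in P'$ draws at most $y_v\deg(v,V_b\cap H)$ votes from honest voters. It therefore draws at least $(1-\alpha)(\theta-\alpha-h_b(v))_+\Delta$ votes from $S$. Summing over $v$ gives
$$\sum_{v\in P'\cap H}(\theta-\alpha-h_b(v))_+\le(\kappa_b+5\alpha)u,$$
which implies soundness.

**Completeness.** Let $X=\{v\in P\cap H:h_b(v)\ge\theta,\ y_v<1-\alpha\}$. We may assume $|X|\ge s$. Let $Z$ be the set of voters $w$ for which
$$\deg^\circ(w,P\cap H)>(1+\alpha)pu\qquad\text{or}\qquad\deg^\circ(w,X)>2p|X| .$$
Lemma 4.1(a) gives $|Z|\le2s$. Applied to $Z$, it shows that all but $s$ vertices of $X$ have at most $4ps\le\alpha\Delta$ neighbors in $Z$ in $G^\circ$. Call the set of these vertices $X'$. Each of them has at least $\tau$ neighbors in $(V_b\cap H)\setminus Z$.

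Modify the computed solution in two ways:

* each $v\in X'$ sets $y_v=1$ and draws all its votes from $(V_b\cap H)\setminus Z$;
* each corrupted $v\in P$ multiplies its variables by $1-t$, where $t=\min\{1,2|X|/(\alpha u)\}$.

We claim that the penalty does not increase. Loads in $S\cup Z$ do not increase. Any other voter $w$ supplies at most $(1+\alpha)pu$ votes to honest vertices. If its new load exceeds $L$, then $t<1$ and $w$ was supplying more than $\alpha pu$ votes to corrupted vertices. The second modification then removed at least $t\alpha pu=2p|X|$ from its load, while the first added at most $2p|X|$. This proves the claim.

Since $\eta n\le\varepsilon n\le\alpha^2u/4$, the modification increases $F$ by at least
$$\alpha(|X|-s)-t\eta n\ \ge\ \alpha|X|/2-\alpha s .$$
The increase is at most $s$, so $|X|\le4s/\alpha$. This completes the proof of Lemma 5.5. ∎

## 7 Robust local boosting

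Name the communities so that they match the initial labeling. For a labeling $y$ of $V$, let $e(y)$ be its number of mistakes. Call $v\in V$ *typical* if it is honest and
$$\big|h_b(v)+\kappa_b-\mathbf 1\{v\in\Omega_b\}\big|\le\rho\qquad\text{for all }b.\tag{7.1}$$
Let $m$ be the number of vertices of $V$ that are not typical. In the next three lemmas we assume $e(z)\le\gamma n/k$, which also ensures $|V_b|\ge n/(2k)$.

**Lemma 7.1.** $m=O(\nu n+\varepsilon n+e(z)/\Lambda)$.

*Proof.* Let $X_b=V_b\cap H$ and $\xi_b=\mathbf 1_{X_b}-\mathbf 1_{\Omega_b}$. Then $\xi_b$ has at most $t=e(z)+7\varepsilon n$ nonzero entries. For honest $v\in V\cap\Omega_a$,
$$\Delta(h_b(v)+\kappa_b)=(W\mathbf 1_{\Omega_b})_v+(W\xi_b)_v+\Big[(p-q)|X_b\cap\Omega_a|-p\mathbf 1\{v\in X_b\}\Big].$$
The bracket differs from $\Delta\mathbf 1\{a=b\}$ by at most $kt\Delta/n+p\le2\gamma\Delta$. Hence $v$ is typical unless it is one of the exceptions in Lemma 4.1(b) or (c). ∎

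### 7.1 Elimination and audit

**Lemma 7.2** (One guess succeeds). *If $\kappa_b\le g_b\le\kappa_b+\gamma$ for all $b$, then $e(z^g)=O(m+\varepsilon n)$.*

*Proof.* A typical $v\in\Omega_b$ has $h_b(v)\ge1-g_b-\rho$. By completeness, only $O(Js)=O(\varepsilon n)$ typical vertices ever lose their true label.

Let $U$ and $U'$ be the undecided sets before and after one iteration. Every typical $v\in U'$ has passed the sieve for some false label $b$. By (7.1), its term in the soundness inequality is at least
$$(1-g_b-\rho)-\gamma-(\rho-\kappa_b)\ \ge\ 1-2\rho-2\gamma=\kappa+(k+1)\gamma .$$
Summing that inequality over $b$ gives
$$|U'|\le m+\frac{\kappa+k\gamma}{\kappa+(k+1)\gamma}\max\Big(|U|,\frac{4\varepsilon n}{\alpha^2}\Big)\le(1-\gamma)|U|+O(m+\varepsilon n).$$
After $J$ iterations we have $|U|=O(m+\varepsilon n)$. A vertex outside $U$ that kept its true label is labeled correctly. ∎

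**Lemma 7.3** (The audit estimates the error). *For every guess $g$,*
$$e(z^g)-O(m+\varepsilon n)\ \le\ A(g)\ \le\ O\big(e(z^g)+m+\varepsilon n\big).$$

*Proof.* A misclassified typical vertex $v\in\Omega_b$ starts in $Q_b$ and has $h_b(v)\ge1-\kappa-\rho$. By completeness, all but $O(Js)$ such vertices survive to the end. This proves the lower bound.

For a typical $v\notin\Omega_b$, the term in the soundness inequality is at least
$$(1-\kappa-\rho)-\gamma-(\rho-\kappa_b)=\kappa_b+(k+2)\gamma .$$
Also $|Q_b\cap\Omega_b|\le e(z^g)$. So one iteration replaces $Q_b$ by a set of size at most
$$e(z^g)+m+\frac{\kappa_b+\gamma}{\kappa_b+(k+2)\gamma}\max\Big(|Q_b|,\frac{4\varepsilon n}{\alpha^2}\Big).$$
The fraction is at most $1-\gamma$, and $J$ iterations give the upper bound. ∎

### 7.2 Proof of Theorem 5.1

The grid contains a guess as in Lemma 7.2. By Lemmas 7.1–7.3, the output $z'$ of one pass satisfies
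$$e(z')\le K_1\big(\nu n+\varepsilon n+e(z)/\Lambda\big),\qquad K_1=K_1(k,\kappa,\gamma).$$
For large $\Lambda$ and small $\varepsilon$, this preserves the hypothesis $e(z)\le\gamma n/k$, and $K_1/\Lambda\le1/2$. After $O(\log(1/\varepsilon))$ passes the error is $O(\nu+\varepsilon)$, including the trimmed vertices.

Run these passes first with $\gamma=(1-\kappa)/(10k)$, as the bound on $\delta$ permits. The result is accurate enough to run them again with a smaller constant $\gamma$. Choose that constant so that $(\rho-3\gamma)^2\ge(1-\zeta/2)(1-\kappa)^2/4$.

Since $\Lambda=(4+O(\varepsilon))C/k$ and $\varepsilon\le2k\eta^*$, the final error is at most $e^{-(1-\zeta)E}+K\eta^*$. The number of rounds is $O(\log D+\varepsilon^{-6}\log^2(1/\varepsilon))$.

This argument assumed that $\varepsilon$ is below a constant depending on $k,\kappa,\zeta$. For larger $\varepsilon$ the bound is trivial, because $K\eta^*\ge1$ for large $K$. ∎

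## 8 Lower bounds

All our attacks are invariant under renaming the vertices. They respect the budgets $\eta$ and $\delta$ w.h.p. Otherwise the adversary leaves the graph unchanged and supplies the true labels.

### 8.1 From identical neighborhoods to errors

An attack will divide the vertices into a bounded number of *classes*, with $z$ constant on each class. Each vertex also has a hidden *type*, consisting of its community and whether it is corrupted.

Condition on the numbers of vertices of each class and type. In our attacks these are within $n^{2/3}$ of $n$ times their limiting proportions w.h.p. Explore the graph breadth first, revealing the class and type of each vertex found.

Call the attack *class-regular* if, while at most $n^{1/10}$ vertices have been found, the following holds conditionally on the past, up to total variation error $O(n^{-1/4})$:

> The vertex being explored has no previously found neighbor except its parent. Its numbers of new neighbors in the various classes have a joint law, with finite mean, that depends only on its class and on the class of its parent, if any.

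In our constructions, edges are either independent or arise from vertices independently choosing uniform subsets of linear-sized sets, with sizes that have exponential tails. Poisson approximation therefore gives the required error bound, and it suffices to check the limiting offspring laws.

**Lemma 8.1.** *Suppose an attack is class-regular, and one class contains a type from $\Omega_1$ and a type from $\Omega_2$, each with at least $(t-o(1))n$ vertices. Then every algorithm with $r=o(\log n)$ rounds and $n^{o(1)}$ bits of advice has error at least $t-o(1)$ w.h.p.*

*Proof.* Add the $r$ global counts and the best renaming of the output labels to the advice. It still has $n^{o(1)}$ bits. For each fixed advice string, the output at a vertex is a function of its *view*: its radius-$r$ neighborhood, with labels, names and private randomness.

Let $T_1,T_2$ be the two sets of vertices in the statement. Sample $j=\lceil n^{1/100}\rceil$ independent uniform roots from each. By class-regularity, their explorations can be coupled with $2j$ independent copies of one branching process. These copies have $j\,e^{O(r)}=n^{1/100+o(1)}$ vertices in expectation, so the coupling succeeds w.h.p. The names encountered are uniform and distinct. Hence the $2j$ views are within $o(1)$ in total variation of i.i.d. samples from a single law.

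For a fixed advice string, add the fraction of $T_1$-roots not labeled $1$ to the fraction of $T_2$-roots not labeled $2$. For i.i.d. views this sum has mean at least $1$. By Hoeffding's inequality and a union bound, it is w.h.p. at least $1-o(1)$ for all advice strings simultaneously. The same is therefore true of the actual views.

Finally, condition on the instance and on the algorithm's output. The roots are still uniform, so the two sample fractions are w.h.p. within $o(1)$ of the error rates on $T_1$ and $T_2$. These rates sum to at least $1-o(1)$, which proves the lemma. ∎

### 8.2 Breakdown at the threshold

Let $\sigma=(p-q)/p=k\eta^*$.

*Proof of Theorem 5.3.* For $c=1,2$, choose a random set $T_c\subseteq\Omega_c$ of size $\lfloor\delta n\rfloor$. The classes are $U=T_1\cup T_2$ and $X_c=\Omega_c\setminus U$ for $c\in[k]$. Let $z$ equal $2$ on $U$ and be correct elsewhere.

For $c=1,2$, corrupt each vertex of $X_c$ with probability $\sigma/2$. The corrupted fraction tends to $\sigma(1/k-\delta)<\eta^*$. A corrupted vertex of $X_c$ discards its edges to $U$ and joins each vertex of $T_{3-c}$ independently with probability $p+q$.

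Every vertex of $X_c$, corrupted or not, now has average edge probability $(p+q)/2$ to $U$. The average edge probability to $X_c$ is $(1-\sigma/2)p$ from $T_c$, and $(1-\sigma/2)q+(\sigma/2)(p+q)$ from $T_{3-c}$. Both equal $(p+q)/2$.

For all other pairs of classes, including $U$ with itself, the average edge probabilities already do not depend on the types. So the offspring counts are independent Poisson variables whose means depend only on the classes. Lemma 8.1 applies with $t=\delta$. ∎

### 8.3 The exponent below the threshold

*Proof of Theorem 5.2.* For the linear term, isolate $\lfloor\min(\eta,\delta)n/2\rfloor$ random vertices in each of $\Omega_1$ and $\Omega_2$, and label them all $2$. Lemma 8.1 gives error at least $\min(\eta,\delta)/2-o(1)$, which is at least $\eta/K$. If $\varepsilon$ is bounded below, this also exceeds $e^{-E}$ for large $C$.

We may therefore fix a small $\gamma<\kappa/13$ and assume that $\varepsilon$ is small and $\Lambda$ is large in terms of $\gamma$. In this proof, set
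$$\beta=\frac{1-\kappa+13\gamma}2,\qquad \kappa_1=\kappa-8\gamma,\qquad \kappa_2=6\gamma,\qquad \Delta'=(1-\gamma)\Delta,\qquad B=(1-\gamma)\frac{qn}k .$$
Note that $\sigma(B+\Delta')=\Delta'$. The probabilities and means used to define the attack are their limits as $n\to\infty$.

**Step 1: select vertices with misleading noise.** Choose a random $\gamma$ fraction of each of $\Omega_1$ and $\Omega_2$, and call these vertices *candidates*. Let $X_c$ be the set of non-candidates in $\Omega_c$, for $c\in[k]$. For a candidate $v$ and $c=1,2$, define
$$x_c(v)=\frac{\deg^\circ(v,X_c)-B}{\Delta'}.$$
A candidate is *eligible* if $(x_1,x_2)$ is within $\gamma$, in each coordinate, of
$$(1-\beta,\,0)\ \text{ when }v\in\Omega_1,\qquad(\beta,\,1)\ \text{ when }v\in\Omega_2 .$$

The two counts are asymptotically independent Poisson variables with means $(1+O(\varepsilon))B$. In both cases, eligibility asks the first count to deviate from its mean by about $\beta\Delta'$ and the second to stay near its mean. We have $\Delta'^2/B=(1+O(\varepsilon))(1-\gamma)\Lambda$, and each window is many standard deviations wide. By Stirling's formula, each candidate is eligible with probability at least
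$$\omega:=\exp(-\beta^2\Lambda/2).$$

Thin the eligible candidates independently so that a candidate is *selected* with overall probability $\gamma\omega$ in $\Omega_1$ and $(1-\gamma)\omega$ in $\Omega_2$. Let $U$ be the selected set, and let $Y_c$ be the set of unselected candidates in $\Omega_c$.

The classes are $U,Y_1,Y_2,X_1,\dots,X_k$. Let $z$ equal $2$ on $U$ and be correct elsewhere. Its error tends to $\gamma^2\omega/k<\delta$.

**Step 2: choose the corrupted vertices.** For $c=1,2$, corrupt each vertex of $X_c$ independently with probability $\kappa_c\sigma$. Corrupt each vertex of $Y_1\cup Y_2$ independently with probability $\sigma$.

A vertex $v\in U$ has on average $(1+O(\varepsilon))\kappa_c\Delta'$ neighbors in $S\cap X_c$. By a Chernoff bound,
$$\big|\deg^\circ(v,S\cap X_c)-\kappa_c\Delta'\big|\le\gamma\Delta'\qquad(c=1,2)\tag{8.1}$$
fails with probability $e^{-\Omega(\Lambda/\varepsilon)}\le\sigma$.

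Corrupt every $v\in U$ for which (8.1) fails. Corrupt further vertices of $U$ at random, so that the total probability is $\sigma$ in each of $U\cap\Omega_1$ and $U\cap\Omega_2$. The corrupted fraction of the whole graph tends to
$$\frac\sigma k\big[(1-\gamma)(\kappa-2\gamma)+2\gamma\big]<\kappa\eta^* .$$

**Step 3: equalize the edges between $U$ and $X_1\cup X_2$.** Put
$$D_1=\big\lceil B+(1-\beta-\kappa_1+2\gamma)\Delta'\big\rceil,\qquad D_2=\big\lceil B+(1-\kappa_2+2\gamma)\Delta'\big\rceil .$$
By eligibility and (8.1), an honest $v\in U$ has at most $D_c$ honest neighbors in $X_c$. Replace its edges to $S\cap X_c$ by edges to a uniform subset of $S\cap X_c$, of the size that makes $\deg(v,X_c)=D_c$.

For $c=1$, this size is at most $(1-2\beta+4\gamma)\Delta'+1=(\kappa_1-\gamma)\Delta'+1$. For $c=2$, it is at most $4\gamma\Delta'+1$ when $v\in\Omega_2$, and at most $(1+4\gamma)\Delta'+1$ when $v\in\Omega_1$. Only a $\gamma$ fraction of $U\cap H$ lies in $\Omega_1$. So for both values of $c$, the mean size $a_c$ over $U\cap H$ satisfies
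$$a_c\le(\kappa_c-\gamma)\Delta'+1\le\kappa_c\sigma D_c ,$$
where we used $\sigma D_c=(1+O(\varepsilon))\Delta'$.

Each corrupted $v\in U$ replaces its neighbors in $X_c$ by exactly $D_c$ new ones. A random number of them is chosen uniformly from $S\cap X_c$, and the rest uniformly from $H\cap X_c$. Choose the mean $a_c'$ of this random number so that
$$(1-\sigma)a_c+\sigma a'_c=\kappa_c\sigma D_c.\tag{8.2}$$
This is possible because the solution lies in $[0,\kappa_cD_c]$.

By (8.2), the corrupted vertices of $X_c$ receive exactly their proportional share of the edges from $U$ in expectation. Hence honest and corrupted vertices of $X_c$ have the same mean degree into $U$.

**Step 4: equalize the edges among candidates.** These edges have not been examined so far. Let $Y,Y'\in\{U,Y_1,Y_2\}$, possibly equal. For honest $v\in Y$, let $f(v,Y')\in[q,p]$ be its average edge probability to $Y'\cap H$. Let $\bar f$ be the average of $f(v,Y')$ over $v\in Y\cap H$. It is symmetric in $Y$ and $Y'$.

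Resample independently all pairs between $Y$ and $Y'$ that meet $S$. Join two corrupted vertices with probability $\bar f$. Join an honest $v\in Y$ to a corrupted vertex of $Y'$ with probability
$$\frac{\bar f-(1-\sigma)f(v,Y')}{\sigma},$$
and likewise with $Y$ and $Y'$ exchanged. This quantity is $O(1/n)$, and it is nonnegative because $(1-\sigma)p=q\le\bar f$.

Since a $\sigma$ fraction of $Y'$ is corrupted, every honest $v\in Y$ now has average edge probability $\bar f$ to $Y'$. The displayed quantity itself averages to $\bar f$ over the honest endpoint, so the same is true of every corrupted vertex. All pairs not mentioned in Steps 3 and 4 are left unchanged.

**Step 5: check class-regularity.** We go through the classes.

* **A vertex of $X_c$** has independent Poisson numbers of new neighbors in all classes. Its means into $X_1,\dots,X_k,Y_1,Y_2$ do not depend on its type, because these edges are unchanged and selection did not involve $S$. Its mean into $U$ does not depend on its type by (8.2). For $c\ge3$ there is only one type.
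* **A vertex of $Y_c$** has independent Poisson numbers of new neighbors in $U,Y_1,Y_2$, with means fixed by Step 4. Independently, its counts into $X_1,\dots,X_k$ have their original law conditioned on non-selection. If its parent lies in $X_a$, this law is size-biased by the count into $X_a$, which is then reduced by one. Selection used only these total counts, so the law depends neither on its own type nor on its parent's.
* **A vertex of $U$** has exactly $D_1$ and $D_2$ neighbors in $X_1$ and $X_2$, counting its parent. Its other counts are independent Poisson variables. Their means are fixed by Step 4 for candidate classes, and by the common edge probability $q$ for $X_3,\dots,X_k$.

Thus the attack is class-regular. Lemma 8.1, applied to the two honest types in $U$, gives error at least
$$\frac{(1-\sigma)\gamma^2}{k}\exp\Big(-\frac{(1-\kappa+13\gamma)^2\Lambda}{8}\Big)-o(1).$$
Since $\Lambda=(4+O(\varepsilon))C/k$, this exceeds $e^{-(1+\zeta)E}$ when $\gamma$ and $\varepsilon$ are small and $C$ is large. ∎

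## References

* [DHLSS25] J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv, November 2025.
* [DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84, 2011.
* [GMZZ17] C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR* 18, 2017.
* [HHMRS26] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
* [HL24] S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. COLT 2024.
* [Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
* [KMS16] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62, 2016.
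* [KMW16] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63, 2016.
* [LM22] A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS 2022.
* [MMV16] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. COLT 2016.
* [MNS14] E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. COLT 2014.
* [MX16] E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS 2016.
* [TMLS09] N. Tran, B. Min, J. Li, L. Subramanian. Sybil-resilient online content voting. NSDI 2009.
* [ZZ16] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.

## Appendix A. Proof of Lemma 4.1

**(a)** By enlarging $X$, we may assume $|X|=x\ge s$. For a set $Y$ of size $s$, the quantity $\sum_{v\in Y}\deg^\circ(v,X)$ is a sum of independent variables in $[0,2]$ with mean at most $pxs$. It exceeds $(1+\alpha)pxs$ with probability at most $\exp(-\alpha^2pxs/6)$.

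There are at most $\exp(2x\log(en/s))$ pairs $(X,Y)$ of these sizes. We have $ps\ge\varepsilon^{3/2}d\ge\varepsilon^{-1/2}$, whereas $\log(en/s)=O(\log(1/\varepsilon))$. For small $\varepsilon$, the total failure probability is at most $\sum_{x\ge s}e^{-x}=o(1)$.

**(b)** It suffices to consider integer $t$. Let $y=\lceil36kt/(\gamma^2\Lambda)\rceil$. If $y$ vertices violate the bound, then $\chi^{\mathsf T}W\xi>\gamma\Delta y$ for some $\chi\in\{0,\pm1\}^n$ with $y$ nonzero entries.

For fixed $\chi$ and $\xi$, this is a sum of independent centered terms bounded by $2$, with variance at most $2pyt$. Since $\Delta\le pt$ and $\Delta^2/p\ge\Lambda n/(2k)$, Bernstein's inequality bounds the probability by
$$\exp\Big(-\frac{\gamma^2\Delta^2y}{6pt}\Big)\le e^{-3n}.$$
A union bound over the at most $n\,9^n$ triples $(t,\chi,\xi)$ proves (b).

**(c)** The variable $(W\mathbf 1_{\Omega_b})_v$ is a sum of independent centered terms bounded by $1$, with variance at most $(1+\varepsilon)d/k$. By Bernstein's inequality, its absolute value exceeds $(\rho-3\gamma)\Delta$ with probability at most $2\nu/(3k)$. So the expected number of exceptional vertices is at most $2\nu n/3$.

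Changing one edge changes this number by at most $2$, so its variance is $O(dn)$ by the Efron–Stein inequality. Chebyshev's inequality proves (c). ∎
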